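\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\He}{He}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\mI}{{\mathsf I}}
\newcommand{\mL}{{\mathsf L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\tar}{{\rm tar}}

\begin{document}

\title{On the Limits of Discrepancy Guarantees for Pilot Experiments in Logistic Regression}
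\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Deng bound the efficiency of a pilot design, relative to a target distribution, in terms of a kernel discrepancy.
We study how far such a guarantee can be improved for first-order logistic models on $[-1,1]^d$ with intercept in $[-1,1]$ and slope vector of norm at most $B$.
For the uniform and arcsine targets and any reflection-invariant kernel, their bound needs exponentially many runs in $d$ to guarantee a fixed efficiency.
For the uniform target and $1\le B^2\le d$, a one-sided bound reduces this to $(ed/B^2)^{O(B^2)}$ runs.
When $B$ exceeds a constant, no bound based on the discrepancy alone improves the order of this exponent.
We prove this for every design under every weighted centered kernel, and for every randomly shifted design under every continuous kernel, using its root mean square discrepancy.
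For independent random designs with $d^{T^2B^2/6}$ runs, measured in the same way, we find the exact limit of the best A-efficiency guarantee over all continuous kernels, as $d\to\infty$ and then $B\to\infty$.
The limit is $1/2$ at $T=1$, although the true relative efficiency tends to one.
\end{abstract}

\section{Introduction}

A pilot experiment with a binary response has to be planned before the regression coefficients are known, and its information matrix depends on those coefficients.
An experimenter would therefore like one computable number that guarantees the efficiency of a design for all plausible models.
\citet{lideng} proposed the discrepancy from a target distribution for this purpose.

We consider the simplest class of models in their study.
The design variable $\vx$ lies in $\Omega=[-1,1]^d$, the link is logistic, the basis is $\vg=[1,x_1,\ldots,x_d]^\top$, and the linear predictor is $\eta=\beta_0+\vbeta^\top\vx$.
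For $B\ge1$, the model space $\cM_B$ consists of all such models with $|\beta_0|\le1$ and $\|\vbeta\|_2\le B$.
A design $\zeta$ is a probability measure on $\Omega$, and an $n$-run design $\xi$ is the empirical distribution of $n$ points, not necessarily distinct.
The information matrix under a model $M$ is
\[
\mI(\zeta;M)=\int_\Omega \vg\vg^\top w(\eta)\dif\zeta,\qquad w(t)=\frac{e^t}{(1+e^t)^2}.
\]
Let $\mL\ne0$ be a positive semidefinite matrix, possibly depending on $M$.
The L-efficiency of $\zeta$ divided by that of the target $F_\tar$ is
\[
R_{\rm L}(\zeta;M)=\frac{\tr[\mI^{-1}(F_\tar;M)\mL]}{\tr[\mI^{-1}(\zeta;M)\mL]},
\]
taken to be zero if $\mI(\zeta;M)$ is singular.
We write $R_{\rm A}$ when $\mL$ is the identity.
Theorem 1 of \citet{lideng} states that
\begin{equation}\label{eq:LD}
R_{\rm L}(\xi;M)\ge 1-D(\xi;K)\,V_M ,
\end{equation}
where $D(\xi;K)$ is the discrepancy for a kernel $K$ and $V_M$ is a variation of the model.

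Three things could be improved here: the design, the kernel, and the inequality itself.
We measure an improvement by the number of runs needed to guarantee $R_{\rm L}\ge\rho$ on $\cM_B$, for a fixed $\rho\in(0,1)$.
Theorem \ref{thm:exp} shows that \eqref{eq:LD} needs exponentially many runs in $d$, for every design and every reflection-invariant kernel, under both the uniform and the arcsine target.
The remaining results concern the uniform target.
Put
\[
\Lambda(d,B)=\min(B^2,d)\,\bigl(1+|\log(B^2/d)|\bigr).
\]
Theorem \ref{thm:upper} gives a one-sided inequality that needs only $\exp\{O(\Lambda)\}$ runs, which is polynomial in $d$ for fixed $B$.
Theorem \ref{thm:lower} shows that, for $B\ge B_0(\rho)$, no inequality in terms of the discrepancy improves the order $\Lambda$.
It covers arbitrary designs under weighted centered kernels, and the root mean square discrepancy of randomly shifted designs under arbitrary continuous kernels.
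Theorem \ref{thm:limit} finds the exact constant in the exponent for the A-efficiency of independent random designs, again in root mean square, as $d\to\infty$ and then $B\to\infty$.
These lower bounds concern what a discrepancy can guarantee.
For fixed $B$, a random design is in fact efficient as soon as $n/d$ is large; see Section \ref{sec:def}, and \citet{chardon} for much finer bounds on logistic information matrices.

The closest earlier lower bounds that we know are those of \citet{novak}, who proved that integration over the unit ball of certain tensor product spaces, including that of the centered discrepancy, needs exponentially many points.
Here the integrands are fixed by the model and the kernel is free.
Polynomial minorants are a standard tool for bounded independence \citep{dgjsv,bgp}, testable learning \citep{gkk} and certificates of anti-concentration \citep{bakshi,xli}, and the degree $B^2$ is the order that this literature suggests.
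Our proof of Theorem \ref{thm:upper} uses the smoothing and Taylor expansion of \citet{knw}.
Theorem \ref{thm:limit} uses the extremal minorants of \citet{clv} and adapts the smoothed Gauss--Hermite construction of \citet{dks} to the cube.
To our knowledge, the lower bounds over kernels, the matching order $\Lambda$, and the exact limit are new.

Section \ref{sec:main} defines the best guarantee that a discrepancy can give and determines the order of the run size.
Section \ref{sec:limit} derives the exact limit, and Section \ref{sec:disc} discusses what remains open.
Three lemmas are proved in the Appendix.

\section{Discrepancy and the L-Efficiency It Can Guarantee}\label{sec:main}

All kernels are real, continuous and positive semidefinite on $\Omega\times\Omega$.
Except in Theorem \ref{thm:exp}, the target is the uniform distribution $F$, and $\E$ applied to a function of $\vx$ denotes integration against $F$.
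The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend at most on $\rho$ unless stated otherwise.

\subsection{The Best Guarantee from a Discrepancy}\label{sec:def}

Let $\ch$ be the reproducing kernel Hilbert space of $K$, with orthonormal basis $(\phi_i)$.
The discrepancy is defined by
\begin{equation}\label{eq:disc}
D^2(\zeta;K)=\iint K\dif(\zeta-F_\tar)\dif(\zeta-F_\tar)
=\sum_i\Bigl[\int\phi_i\dif(\zeta-F_\tar)\Bigr]^2 .
\end{equation}
The \emph{guaranteed efficiency} at level $\delta$ is
\[
G_{\rm L}(\delta;K)=\inf\{R_{\rm L}(\zeta;M): D(\zeta;K)\le\delta,\ M\in\cM_B\}.
\]
This is the strongest conclusion about the worst-case efficiency that follows from $D\le\delta$.
An upper bound on $G_{\rm L}$ therefore limits every replacement for \eqref{eq:LD} that uses only this information about the design.

For a random design we use the root mean square of $D$.
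Let $\bar D(\xi;K)$ be this quantity when all points of $\xi$ are shifted modulo $2$ by one uniform random vector.
Let $\delta_n(K)$ be this quantity for $n$ independent uniform points, so that
\begin{equation}\label{eq:mc}
n\,\delta_n^2(K)=\sum_i\var(\phi_i)\le\E K(\vx,\vx).
\end{equation}

The weighted centered kernels, based on \citet{hick}, are
\[
K_\gamma(\vx,\vz)=\sum_{S\subseteq\{1,\ldots,d\}}\gamma_S\prod_{j\in S}\tfrac12\bigl(|x_j|+|z_j|-|x_j-z_j|\bigr),\qquad\gamma_S\ge0 .
\]
\citet{lideng} take $\gamma_S\equiv1$.
For $\vt\in[-1,1]^S$, let $Q_{\vt}$ be the set of $\vx\in\Omega$ such that $x_j$ lies between $t_j$ and $\sgn(t_j)$ for all $j\in S$.
Then
\begin{equation}\label{eq:proj}
D^2(\zeta;K_\gamma)=\sum_{S\ne\emptyset}\gamma_SD_S^2(\zeta),\qquad
D_S^2(\zeta)=\int_{[-1,1]^S}[\zeta(Q_{\vt})-F(Q_{\vt})]^2\dif\vt .
\end{equation}
We write $K_k$ for the kernel with $\gamma_S=1$ if $|S|\le k$ and $\gamma_S=0$ otherwise.
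It adds up the projection discrepancies of \citet{hickliu} through order $k$.

The next lemma is proved in the Appendix.

\begin{lem}\label{lem:lc}
There is an absolute constant $C$ such that, for all $M\in\cM_B$ and $p=\valpha^\top\vg$,
\[
\E[p^2(1+|\eta|)^{-5}]\le C\,\E[p^2w(\eta)],\qquad
\|\valpha\|_2^2\le3\,\E p^2\le CB^3\,\E[p^2w(\eta)].
\]
\end{lem}

We also use the elementary inequality $\E p^4\le3(\E p^2)^2$.
Together these facts give the benchmark for our results.
For $\|\valpha\|_2=1$, replacing $p^2$ by $\min(p^2,A)$ lowers $\E[p^2w(\eta)]$ by at most $1/A$.
The truncated integrand is Lipschitz in $(p,\eta)$.
By symmetrization and vector contraction \citep{maurer}, its expected sampling error for $n$ independent points is $O_{A,B}(\sqrt{d/n})$, uniformly over $\valpha$ and $M$.
Hence, for fixed $B$ and $\rho$ and $n/d\to\infty$, a random design has $R_{\rm L}\ge\rho$ on all of $\cM_B$ with probability tending to one.

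\subsection{The Variation Bound Needs Exponentially Many Runs}

We first recall the variation in \eqref{eq:LD}.
For $f\in\ch$, let $V(f)$ be the distance in $\ch$ from $f$ to the constants if $1\in\ch$, and let $V(f)=\|f\|_\ch$ otherwise.
Then $|\int f\dif(\xi-F_\tar)|\le D(\xi;K)V(f)$.
Li and Deng assume that $p^2w(\eta)\in\ch$ for every affine $p$, and their definition amounts to
\[
V_M=\sup_{p\ne0}\ V\bigl(p^2w(\eta)\bigr)\Big/\int p^2w(\eta)\dif F_\tar .
\]
One reason they give for their kernel is its invariance under the reflections $x_j\mapsto-x_j$, applied to both arguments.
This property alone forces an exponential run size.

\begin{thm}\label{thm:exp}
Suppose that $K$ and $F_\tar$ are invariant under all coordinate reflections, and that $\int x_j^2\dif F_\tar\ge\sigma^2>0$ for every $j$.
If an $n$-run design satisfies $1-D(\xi;K)V_M\ge\rho$ for all $M\in\cM_1$, then
\[
n\ge\exp\bigl(\rho\sigma^2d/40-4\sqrt d\bigr).
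\]
\end{thm}

\begin{proof}
Taking $\eta=0$ and $p=x_j$ gives $\int x_j^2\dif\xi\ge\rho\sigma^2$.
Thus some run $\vz$ has $\|\vz\|_1\ge\|\vz\|_2^2\ge\rho\sigma^2d$.
Choose $y_j\in\{-1,1\}$ with $y_jz_j=|z_j|$.

For $\|\vbeta\|_2\le1$, put $w_{\vbeta}(\vx)=w(\vbeta^\top\vx)$.
Taking $p=1$ gives $D(\xi;K)V(w_{\vbeta})\le\int w_{\vbeta}\dif F_\tar\le1/4$.
Write $w_{\vbeta}=\sum_Sw_{\vbeta,S}$, where $w_{\vbeta,S}$ is odd in the coordinates in $S$ and even in the others.
Since $w$ is even, only sets of even size occur.
The seminorm $V$ comes from a reflection-invariant semi-inner product, so the components are orthogonal for it.
For any $\epsilon_j\in[-1,1]$, the function
\[
f_{\vbeta,\epsilon}=\sum_{|S|\text{ even}}(-1)^{|S|/2}\Bigl(\prod_{j\in S}\epsilon_j\Bigr)w_{\vbeta,S}
\]
therefore has variation at most $V(w_{\vbeta})$.
It also has the same $F_\tar$-integral as $w_{\vbeta}$.
Hence $\int f_{\vbeta,\epsilon}\dif\xi\le1/2$.

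The logistic density satisfies $w(t)=\int\hat w(\omega)e^{i\omega t}\dif\omega$ with $\hat w(\omega)=\omega/(2\sinh\pi\omega)>0$.
Since $\hat w$ is even, expanding the product shows that
\[
f_{\vbeta,\epsilon}(\vx)=\int\hat w(\omega)\prod_{j=1}^d\bigl[\cos(\omega\beta_jx_j)+\epsilon_j\sin(\omega\beta_jx_j)\bigr]\dif\omega .
\]
Let $a=\pi/4$ and $J(t)=\int_{-1}^1(1-|v|)\cos(tv)\dif v=\sinc^2(t/2)$, where $\sinc t=(\sin t)/t$.
Draw $v_1,\ldots,v_d$ independently from the density $(1-|v|)\cos(av)/J(a)$ on $[-1,1]$.
Set $\beta_j=v_j/\sqrt d$ and $\epsilon_j=y_j\tan(av_j)$.
The average of $f_{\vbeta,\epsilon}$ is
\[
f(\vx)=\int\hat w(\omega)\prod_{j=1}^d\frac{J(\omega x_j/\sqrt d-ay_j)}{J(a)}\dif\omega\ \ge0 .
\]
As $\int f\dif\xi\le1/2$, it follows that $n\ge2f(\vz)$.

On $(0,a]$ we have $-(\log J)'(t)=2/t-\cot(t/2)\ge t/6$.
Thus $J(a-u)/J(a)\ge e^{au/12}$ for $0\le u\le a$.
For $a\sqrt d/2\le\omega\le a\sqrt d$, the product at $\vz$ is then at least $\exp(a^2\|\vz\|_1/24)$.
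Using $\hat w(\omega)\ge\omega e^{-\pi\omega}$ on this interval gives
\[
n\ge\tfrac34a^2d\,e^{-\pi a\sqrt d}\exp(a^2\rho\sigma^2d/24)\ge\exp\bigl(\rho\sigma^2d/40-4\sqrt d\bigr).\qedhere
\]
\end{proof}

The theorem applies with $\sigma^2=1/3$ to the uniform target and with $\sigma^2=1/2$ to the arcsine target.

\subsection{A One-Sided Bound}

A lower bound on the information matrix does not require $w(\eta)$ to be integrated accurately.
It is enough to integrate a function that lies below it.

\begin{lem}\label{lem:one}
Let $q\le w$ be a polynomial of degree at most $k-2$.
Suppose that $|q^{(s)}(t)|\le ab^s$ for all $s\ge0$ and $|t|\le1+B\sqrt{\min(k,d)}$.
Then, for every design $\zeta$ and every $M\in\cM_B$,
\[
\mI(\zeta;M)\succeq\E[\vg\vg^\top q(\eta)]-W\,D(\zeta;K_k)\,\Id,\qquad
W=6a(k+1)^2\bigl(1+2b^2B^2/d\bigr)^{d/2}.
\]
\end{lem}

\begin{proof}
Let $\|\valpha\|_2=1$, $p=\valpha^\top\vg$ and $f=p^2q(\eta)$.
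Then $\valpha^\top\mI(\zeta;M)\valpha\ge\int f\dif\zeta$.
Write $\partial_S=\prod_{j\in S}\partial/\partial x_j$.
Since $f$ has degree at most $k$, the fundamental theorem of calculus in each coordinate gives
\[
f(\vx)=f(\boldsymbol 0)+\sum_{1\le|S|\le k}\int_{[-1,1]^S}\partial_Sf(\vt,\boldsymbol 0)\,1\{\vx\in Q_{\vt}\}\prod_{j\in S}\sgn(t_j)\dif\vt .
\]
By \eqref{eq:proj} and the Cauchy--Schwarz inequality, it suffices to show that $\sum_S\int[\partial_Sf(\vt,\boldsymbol 0)]^2\dif\vt\le W^2$.

At the points $(\vt,\boldsymbol 0)$ we have $p^2\le k+1$ and $|\eta|\le1+B\sqrt{\min(k,d)}$.
Hence $|\partial_Up^2|\le2(k+1)\prod_{j\in U}|\alpha_j|$, and $\partial_Up^2=0$ if $|U|>2$.
The Leibniz formula for $\partial_Sf$ has at most $(k+1)^2$ nonzero terms, so
\[
(\partial_Sf)^2\le4a^2(k+1)^4\sum_{U\subseteq S}\ \prod_{j\in U}\alpha_j^2\prod_{j\in S\setminus U}b^2\beta_j^2 .
\]
Multiply by the volume $2^{|S|}$ and sum over $S$.
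The result is at most
$4a^2(k+1)^4\prod_j(1+2\alpha_j^2)\prod_j(1+2b^2\beta_j^2)\le W^2$.
\end{proof}

\begin{thm}\label{thm:upper}
For every $\rho\in(0,1)$ there are constants $C_1,C_2$ with the following property.
For all $d\ge1$ and $B\ge1$ there is $k\le C_1B^2$ such that
\[
D(\zeta;K_k)\le e^{-C_1\Lambda(d,B)}\quad\Longrightarrow\quad
\mI(\zeta;M)\succeq\rho\,\mI(F;M)\ \text{ for all }M\in\cM_B .
\]
Moreover, $\delta_n(K_k)\le e^{-C_1\Lambda(d,B)}$ whenever $n\ge e^{C_2\Lambda(d,B)}$.
\end{thm}

\begin{proof}
Put $\varepsilon=(1-\rho)/3$.
We first find a band-limited minorant of $w$.
Let $\chi$ be a smooth even function, supported in $[-1,1]$ and equal to $1$ near $0$.
Let $w_T$ have Fourier transform $\hat w(\omega)\chi(\omega/T)$.
As $T\to\infty$, $w_T\to w$ in the Schwartz space.
The band-limited function $\psi(t)=\sinc^6t+\sinc^6(t-\pi/2)$ is comparable to $(1+|t|)^{-6}$.
So $|w-w_T|\le\varepsilon_T\psi$ with $\varepsilon_T\to0$, and $v=w_T-\varepsilon_T\psi\le w$.
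By Lemma \ref{lem:lc}, we can fix $T\ge6$, depending only on $\rho$, so that
\begin{equation}\label{eq:wv}
\E[p^2(w-v)(\eta)]\le\varepsilon\,\E[p^2w(\eta)]
\end{equation}
for all affine $p$ and all $M\in\cM_B$.
With $a_0=\int|\hat v|$, we have $|v^{(s)}|\le a_0T^s$ for all $s$.

Let $m$ be the least even integer that is at least $C_0\min(B^2,B\sqrt d)$, and let $k=m+2$.
If $C_0\ge1$ is large enough, then
\[
t_0:=1+B\min(\sqrt{2m},\sqrt d)\le m/(10T).
\]
Define
\[
q(t)=\sum_{s<m}\frac{v^{(s)}(0)}{s!}t^s-a_0\frac{(Tt)^m}{m!}.
\]
Taylor's theorem gives $0\le v-q\le2a_0(Tt)^m/m!$.
Khintchine's inequality and $|\vbeta^\top\vx|\le B\sqrt d$ give $(\E\eta^{2m})^{1/(2m)}\le t_0$.
Also $(Tt_0)^m/m!\le(e/10)^m\le e^{-m}$.
By Cauchy--Schwarz and Lemma \ref{lem:lc},
\begin{equation}\label{eq:vq}
\E[p^2(v-q)(\eta)]\le CB^3e^{-m}\,\E[p^2w(\eta)]\le\varepsilon\,\E[p^2w(\eta)].
\end{equation}
The last step holds for large $C_0$ because $m\ge C_0B$.

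For $|t|\le t_0$ and $s\le m$, Taylor's theorem for $v^{(s)}$ and $m!/(m-s)!\le m^s$ give
\[
|q^{(s)}(t)|\le a_0T^s\Bigl[1+2\frac{(m/10)^{m-s}}{(m-s)!}\Bigr]\le3a_0(10T)^s .
\]
Note that $\Lambda\ge1+2\log B$ and $d\log(1+CB^2/d)\le C'\Lambda$.
Lemma \ref{lem:one} therefore applies with $W\le e^{C\Lambda}$.
By Lemma \ref{lem:lc}, its error term is at most $\varepsilon\,\mI(F;M)$ when $C_1$ is large.
Together with \eqref{eq:wv} and \eqref{eq:vq}, this proves the first claim.

Finally, \eqref{eq:mc} gives $n\delta_n^2(K_k)\le\sum_{s\le k}\binom ds$.
If $B^2>d$, the sum is at most $2^d$.
If $B^2\le d$, it is at most $[e(1+d/k)]^k$ with $B^2\le k\le CB^2$.
In both cases it is at most $e^{C\Lambda}$.
\end{proof}

The kernel $K_k$ is reflection invariant, so the gain over Theorem \ref{thm:exp} requires the change of inequality.
As a sum of elementary symmetric polynomials, $K_k$ can be evaluated in $O(dk)$ operations.

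\subsection{A Matching Lower Bound}

Given a design with too few runs, we now construct an inefficient design whose discrepancy is no larger.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that the following hold for all $B\ge1$, all integers $1\le r\le d$ and $\ell\ge1$, every $\mL$, and every $n$-run design $\xi$.
\begin{enumerate}
\item[(a)] If $n\le\frac12\binom dr\ell^r$, then $G_{\rm L}(\bar D(\xi;K);K)\le Cr\ell^2/B^2$ for every kernel $K$.
\item[(b)] If $n\le(d\ell^2/r)^{r/3}$, then $G_{\rm L}(D(\xi;K_\gamma);K_\gamma)\le Cr\ell^2/B^2$ for all weights $\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\vh\in\mathbb Z^d\setminus\{\boldsymbol 0\}$, let $\zeta_{\vh}$ have density $1-\cos(\pi\vh^\top\vx)$ with respect to $F$.
Under the model $\eta=B\vh^\top\vx/\|\vh\|_2$, this density is at most $\pi^2\|\vh\|_2^2\eta^2/(2B^2)$.
Since $t^2w(t)\le C(1+|t|)^{-5}$, Lemma \ref{lem:lc} gives
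\[
\mI(\zeta_{\vh};M)\preceq C\|\vh\|_2^2B^{-2}\,\mI(F;M).
\]
It remains to find $\vh$ with $\|\vh\|_2^2\le2r\ell^2$ for which the discrepancy of $\zeta_{\vh}$ is at most the stated level.

(a) Put $\hat\xi(\vh)=\int e^{i\pi\vh^\top\vx}\dif\xi$ and $\lambda_{\vh}=\sum_j|\E[\phi_je^{i\pi\vh^\top\vx}]|^2$.
By \eqref{eq:disc} and Parseval's identity,
\[
\bar D^2(\xi;K)=\sum_{\vh\ne\boldsymbol 0}\lambda_{\vh}|\hat\xi(\vh)|^2,\qquad D^2(\zeta_{\vh};K)\le\lambda_{\vh}.
\]
We use a form of the Cassels--Montgomery inequality \citep[Chapter 5]{mont}.
Let $A$ consist of the $N=\binom dr\ell^r$ vectors with exactly $r$ nonzero entries, all in $\{1,\ldots,\ell\}$.
The matrix $[\hat\xi(\vh-\vh')]_{\vh,\vh'\in A}$ is positive semidefinite, with trace $N$ and rank at most $n$.
Hence
\[
\frac{N^2}n\le\sum_{\vh,\vh'\in A}|\hat\xi(\vh-\vh')|^2\le N\sum_{\vh\in A-A}|\hat\xi(\vh)|^2 .
\]
As $N\ge2n$, the nonzero $\vh$ contribute at least $1$ to the last sum.
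One of them therefore has $\lambda_{\vh}\le\bar D^2(\xi;K)$, and all of them have $\|\vh\|_2^2\le2r\ell^2$.

(b) Let $|S|=s\ge1$ and $\tau_s=\min(1,2^{s-1}/n)$.
Fix $j\in S$ and restrict the integral in \eqref{eq:proj} to $1-|t_j|\le\tau_s$.
There $F(Q_{\vt})\le1/(2n)$, while $\xi(Q_{\vt})$ is a multiple of $1/n$.
So the integrand is at least $F(Q_{\vt})^2$.
Since $\int_{-1}^1[(1-|t|)/2]^2\dif t=1/6$, we obtain
\begin{equation}\label{eq:box}
D_S^2(\xi)\ge6^{-s}\tau_s^3 .
\end{equation}

Let $U$ be a uniformly random $r$-subset of the factors, and let $\vh$ equal $\ell$ on $U$ and $0$ elsewhere.
Then $D_S(\zeta_{\vh})=0$ unless $U\subseteq S$.
In that case $D_S^2(\zeta_{\vh})\le6^{-s}\ell^{-2r}$, because
\[
\int_{-1}^1\Bigl|\frac12\int_t^{\sgn t}e^{i\pi\ell x}\dif x\Bigr|^2\dif t=\frac1{\pi^2\ell^2}\le\frac1{6\ell^2}.
\]
The probability that $U\subseteq S$ is zero for $s<r$ and at most $(s/d)^r$ for $s\ge r$.
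For $s\ge r$, the assumption on $n$ gives
\[
\Bigl(\frac s{d\ell^2}\Bigr)^r\le\min\bigl\{1,\,n^{-3}(s/r)^r\bigr\}\le\min\{1,\,n^{-3}e^{s-r}\}\le\tau_s^3 .
\]
By \eqref{eq:box}, the average of $D_S^2(\zeta_{\vh})$ is at most $D_S^2(\xi)$ for every $S$.
Multiplying by $\gamma_S$ and summing shows that some $U$ has $D(\zeta_{\vh};K_\gamma)\le D(\xi;K_\gamma)$.
\end{proof}

In both parts the kernel may be chosen after seeing $\xi$.
If $K$ is invariant under shifts modulo $2$, as for the wrap-around discrepancy, then $\bar D=D$ and part (a) involves no randomization.
Part (b) applies to every realization of the Sobol and Latin hypercube designs of \citet{lideng}, and also to designs of minimum discrepancy.

\begin{cor}\label{cor:order}
Fix $\rho\in(0,1)$.
Let $n_a$ be the least run size for which some design and kernel satisfy $G_{\rm L}(\bar D(\xi;K);K)\ge\rho$.
Let $n_b$ be the least run size for which some design and weights satisfy $G_{\rm L}(D(\xi;K_\gamma);K_\gamma)\ge\rho$.
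Then, for every $\mL$, every $d\ge1$ and every $B\ge B_0(\rho)$,
\[
c\,\Lambda(d,B)\le\log n_a\le C\,\Lambda(d,B),\qquad c\,\Lambda(d,B)\le\log n_b\le C\,\Lambda(d,B).
\]
\end{cor}

\begin{proof}
For independent uniform points, both $D^2$ and $\bar D^2$ have mean $\delta_n^2$.
The upper bounds thus follow from Theorem \ref{thm:upper}.

For the lower bounds, choose $\theta\in(0,1]$ with $C\theta^2<\rho$, where $C$ is the constant of Theorem \ref{thm:lower}.
For $B\ge4/\theta$, take $r=\min(d,\lfloor\theta^2B^2/16\rfloor)$ and $\ell=\lfloor\theta B/\sqrt r\rfloor\ge4$.
Both thresholds in Theorem \ref{thm:lower} are at least $(d\ell/r)^{r/3}$.
The claim follows because $r\ge c\min(B^2,d)$ and $d\ell/r\ge\max\{4,\ d/B^2,\ \theta B/(2\sqrt d)\}$.
\end{proof}

\section{The Exact Guarantee for Random Designs}\label{sec:limit}

For independent uniform points and the A-criterion, the constant in the exponent can be found.
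The best guarantee over all kernels is
\[
G^*(d,B,n)=\sup_KG_{\rm A}\bigl(\delta_n(K);K\bigr).
\]
For $T>0$, define
\[
\Theta(T)=\frac{2\pi}T\sum_{j\in\mathbb Z}w\Bigl(\frac{(2j+1)\pi}T\Bigr).
\]
Poisson summation and the series $w(t)=\sum_{m\ge1}(-1)^{m-1}me^{-mt}$, $t>0$, give
\begin{equation}\label{eq:dual}
\Theta(T)=1-2\sum_{m\ge1}\frac{(-1)^{m-1}\pi mT}{\sinh\pi mT}
=1-4\pi T\sum_{j\ge0}w\bigl((2j+1)\pi T\bigr)=1-\Theta(1/T).
\end{equation}
In particular, $0<\Theta<1$ and $\Theta(1)=1/2$.

Two constructions are needed, and both are given in the Appendix.
The first is a design with uniform low-dimensional margins and little information.
The second is a polynomial minorant of essentially the same degree that attains the same value.

\begin{lem}\label{lem:bad}
Fix $T,\varepsilon>0$.
For every sufficiently large $B$ there are integers $m>k>T^2B^2/6$ and a density $\Phi$ with respect to the uniform distribution on $[-1,1]^m$ with the following properties.
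It is symmetric in its arguments and bounded away from $0$ and $\infty$, its $k$-dimensional margins are uniform, and
\[
\E[\Phi\,w(\eta)]\le(\Theta(T)+\varepsilon)\,\E w(\eta)\qquad\text{for }\eta=B(x_1+\cdots+x_m)/\sqrt m .
\]
\end{lem}

\begin{lem}\label{lem:good}
Fix $0<T_1<T_2$ and $\varepsilon>0$.
There is $b_0\ge1$ such that the following holds for every sufficiently large $B$.
For all $d$ and all $M\in\cM_B$ with $\|\vbeta\|_2\ge b_0$, there is a polynomial $q\le w$ of degree at most $T_2^2B^2/6$ with
\[
\E q(\eta)\ge(\Theta(T_1)-\varepsilon)\,\E w(\eta).
\]
Its coefficients are bounded independently of $d$ and $M$.
\end{lem}

\begin{thm}\label{thm:limit}
Fix $T>0$ and let $n=\lceil d^{\,T^2B^2/6}\rceil$. Then
\[
\lim_{B\to\infty}\liminf_{d\to\infty}G^*(d,B,n)=\lim_{B\to\infty}\limsup_{d\to\infty}G^*(d,B,n)=\Theta(T).
\]
The same holds if the supremum in $G^*$ is restricted to the kernels $K_k$.
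\end{thm}

\begin{proof}
\emph{Upper bound.}
Fix $\varepsilon$ and a large $B$, and take $k,m,\Phi$ from Lemma \ref{lem:bad}.
For an $m$-subset $U$ of the factors, let $\zeta_U$ have density $\Phi(\vx_U)$ with respect to $F$.
If $f=\sum_Sf_S$ is the ANOVA decomposition of $f\in L^2(F)$, then
\[
\int f\dif(\zeta_U-F)=\E\Bigl[(\Phi(\vx_U)-1)\sum_{S\subseteq U,\,|S|>k}f_S\Bigr].
\]
For uniformly random $U$, the probability that $S\subseteq U$ is at most $(m/d)^{|S|}$.
By Cauchy--Schwarz and orthogonality, the mean square of the left side is at most $\var(\Phi)(m/d)^{k+1}\var(f)$.
Sum this over $f=\phi_i$.
By \eqref{eq:disc} and \eqref{eq:mc}, some $U$ satisfies
\[
D^2(\zeta_U;K)\le\var(\Phi)\,(m/d)^{k+1}\,n\,\delta_n^2(K)\le\delta_n^2(K)
\]
once $d$ exceeds a threshold that does not depend on $K$.

Take $\eta=B\sum_{j\in U}x_j/\sqrt m$.
Both $\mI(\zeta_U;M)$ and $\mI(F;M)$ are block diagonal.
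Their blocks for the intercept and $U$ are nonsingular and do not depend on $d$.
Their remaining blocks are $\frac13\E[\Phi w(\eta)]\,\Id_{d-m}$ and $\frac13\E w(\eta)\,\Id_{d-m}$.
Hence, as $d\to\infty$,
\[
R_{\rm A}(\zeta_U;M)\to\E[\Phi w(\eta)]/\E w(\eta)\le\Theta(T)+\varepsilon .
\]

\emph{Lower bound.}
Fix $T_1<T_2<T$ and $\varepsilon<\Theta(T_1)$, and take $b_0$ from Lemma \ref{lem:good}.
Fix a large $B$ and let $k=\lfloor T_2^2B^2/6\rfloor+4$.
Let $\zeta$ be any design with $D(\zeta;K_k)\le\delta_n(K_k)$.
By \eqref{eq:mc},
\[
D^2(\zeta;K_k)\le(d+1)^k/n=O\bigl(d^{\,4-(T^2-T_2^2)B^2/6}\bigr).
\]
The discrepancy $D(\zeta;K_k)$ is nondecreasing in $k$, and $\Lambda(d,b_0)\le b_0^2(1+\log d)$ for large $d$.
So, if $B$ is large enough, Theorem \ref{thm:upper} gives $R_{\rm A}(\zeta;M)\ge\Theta(T_1)$ on $\cM_{b_0}$ for all large $d$.

Now let $\|\vbeta\|_2\ge b_0$, and take $q$ from Lemma \ref{lem:good}.
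Below, constants may depend on the quantities just fixed, but all estimates are uniform in $d$, $\zeta$ and $M$.
Lemma \ref{lem:one} applies with $W=O(1)$, so
\begin{equation}\label{eq:Jq}
\mI(\zeta;M)\succeq\E[\vg\vg^\top q(\eta)]-o(1)\,\Id .
\end{equation}
The same holds for the minorant $q_0(t)=w(4B)[1-t^2/(16B^2)]$.
Since $\E[p^2\eta^2]\le3\,\E p^2\,\E\eta^2\le6B^2\,\E p^2$, this second minorant shows that all eigenvalues of $\mI(\zeta;M)$ are bounded away from zero for large $d$.

The functions $1$, $x_j$, $x_j^2-\frac13$ and $x_ix_j$ $(i<j)$ are orthogonal.
For every $f\in L^2(F)$, Bessel's inequality therefore gives, in Frobenius norm,
\begin{equation}\label{eq:bessel}
\bigl\|\E[\vg\vg^\top f]-\E f\;\E[\vg\vg^\top]\bigr\|^2\le2\,\E f^2 .
\end{equation}
Apply this to $f=q(\eta)$, for which $\E f^2=O(1)$.
By \eqref{eq:Jq}, all but $O(\sqrt d)$ eigenvalues of $\mI(\zeta;M)$ are at least $\frac13\E q(\eta)-d^{-1/4}-o(1)$.
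Applied to $f=w(\eta)$, \eqref{eq:bessel} gives $\tr\mI(F;M)=\frac d3\E w(\eta)+O(\sqrt d)$.
Both $\E w(\eta)$ and $\E q(\eta)$ are bounded away from zero by Lemmas \ref{lem:lc} and \ref{lem:good}.
Consequently
\[
\tr\mI^{-1}(\zeta;M)\le\frac{(3+o(1))\,d}{\E q(\eta)},\qquad
\tr\mI^{-1}(F;M)\ge\frac{(d+1)^2}{\tr\mI(F;M)}=\frac{(3+o(1))\,d}{\E w(\eta)}.
\]
Thus $R_{\rm A}(\zeta;M)\ge\Theta(T_1)-\varepsilon-o(1)$.
Letting $\varepsilon\to0$ and $T_1\to T$ completes the proof.
\end{proof}

Table \ref{tab:theta} lists some values of the limit.
Guaranteeing half of the target's A-efficiency takes $d^{B^2/6}$ random runs, to leading order in the exponent.
By Section \ref{sec:def}, the same efficiency is actually attained with a number of runs linear in $d$.

\begin{table}[htbp]
\centering
\caption{Limiting guarantee for $n=d^{T^2B^2/6}$ independent uniform runs}\label{tab:theta}
\begin{tabular}{lccccccc}
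\hline
$T$ & $1/3$ & $1/2$ & $3/4$ & $1$ & $4/3$ & $2$ & $3$\\
$\Theta(T)$ & 0.003 & 0.047 & 0.247 & 0.500 & 0.753 & 0.953 & 0.997\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For first-order logistic models with fixed large $B$ and the uniform target, three run sizes have appeared.
A number linear in $d$ makes a random design efficient.
In the two settings of Corollary \ref{cor:order}, the best use of a discrepancy guarantees this efficiency only at a power of $d$ of order $B^2$.
The bound \eqref{eq:LD} with a reflection-invariant kernel needs an exponential number.
These results do not say that low-discrepancy designs are inefficient.
They say that, with many factors and a moderate run size, the value of the discrepancy cannot by itself establish their efficiency.

Some restriction like those in Theorem \ref{thm:lower} is necessary, because a kernel can be tailored to one design.
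Given an efficient $n$-run design $\xi$, restrict the space of the unweighted centered kernel to the functions that $\xi$ integrates exactly.
For the resulting kernel, the designs of zero discrepancy are exactly the mixtures of $\xi$ and $F$, and all of them are efficient.
Such a guarantee is available only when $\xi$ is already known to be efficient.

Several questions remain.
Only Theorem \ref{thm:exp} covers the arcsine target, and we have treated only the logistic link.
The constants in Section \ref{sec:main} are not optimized and give no useful bounds at the sizes of the examples in \citet{lideng}.
The exact constant of Theorem \ref{thm:limit} is open for optimized designs.
Finally, our lower bounds do not cover guarantees that use more about a design than its discrepancy, such as its run size or the spectra of its moment matrices.

\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{lem:lc}.}
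For $A\ge1$, let $\Omega_A=\{\vx\in\Omega:|\vbeta^\top\vx|\le A\}$, and let $P_A$ be the uniform distribution on this convex set.
The law of $\vbeta^\top\vx$ is symmetric and unimodal, so $P_A(\Omega_1)\ge1/A$.
By \citet[Theorem 8]{cw}, a nonzero affine function $p$ satisfies $P(|p|\le u\|p\|_{L^2(P)})\le Cu$ under every log-concave law $P$ with a density.
Take $P=P_A$ and $u=1/(2CA)$.
Then $|p|>u\|p\|_{L^2(P_A)}$ on a subset of $\Omega_1$ of $P_A$-probability at least $1/(2A)$.
Since $w(\eta)\ge w(2)$ on $\Omega_1$,
\[
\E[p^21_{\Omega_A}]\le CA^3\,\E[p^21_{\Omega_1}]\le CA^3\,\E[p^2w(\eta)].
\]
Summing over $A=1,2,4,\ldots$ with weights $A^{-5}$ gives the first inequality.

For the second, Chebyshev's inequality gives $F(\Omega\setminus\Omega_{2B})\le1/12$.
With $\E p^4\le3(\E p^2)^2$ and Cauchy--Schwarz, this yields $\E[p^21_{\Omega_{2B}}]\ge\frac12\E p^2$.
Now take $A=2B$ above, and note that $\E p^2\ge\|\valpha\|_2^2/3$.\qed

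\bigskip
\noindent\emph{Proof of Lemma \ref{lem:bad}.}
Let $N$ be the least even integer with $k:=2N-1>T^2B^2/6$, and let $\tau=B/\sqrt3$.
Then $\tau/\sqrt N\to2/T$ as $B\to\infty$.
Let $Z$ be standard normal, and let $\He_N$ be the monic orthogonal polynomial of degree $N$ for its law.
The Gauss--Hermite variable $Z_N$ has mass $N!/\He_N'(z)^2$ at each zero $z$ of $\He_N$, and it has the same first $k$ moments as $Z$.

\emph{Step 1: the value of the quadrature.}
Hermite's equation shows that $(\He_N')^2+N\He_N^2$ has derivative $2z(\He_N')^2$, so this function is smallest at $0$.
Every mass is therefore at most $N!/[N\He_N(0)^2]$, which is asymptotic to $\sqrt{\pi/(2N)}$ by Wallis' formula.
The function $y=e^{-z^2/4}\He_N$ solves $y''+(N+\frac12-z^2/4)y=0$.
By Sturm comparison, its zeros are at least $\pi/\sqrt{N+1/2}$ apart.
They are symmetric about $0$ and nonzero, and $w$ decreases in $|t|$.
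Hence
\[
\E w(\tau Z_N)\le(1+o(1))\sqrt{\frac\pi{2N}}\sum_{j\in\mathbb Z}w\Bigl(\frac{(j+\frac12)\pi\tau}{\sqrt{N+1/2}}\Bigr).
\]
Since $\tau\,\E w(\tau Z)\to(2\pi)^{-1/2}$, for large $B$ we have
\begin{equation}\label{eq:GH}
\E w(\tau Z_N)\le(\Theta(T)+\varepsilon/2)\,\E w(\tau Z).
\end{equation}
Fix such a $B$.

\emph{Step 2: smoothing.}
For $a\in(0,1)$, take the law of $\sqrt{1-a^2}\,Z_N+aZ$, with independent summands.
Mix it with the standard normal law in proportions $1-a$ and $a$.
The mixture has the same first $k$ moments as $Z$.
Its density $\Phi_0$ relative to the normal law is continuous, bounded, and at least $a$.
As $a\to0$, $\E[\Phi_0(Z)w(\tau Z)]\to\E w(\tau Z_N)$.

\emph{Step 3: transfer to the cube.}
Divide $[-1,1]$ into $\nu\ge2$ equal cells.
Let $e_1,\ldots,e_{\nu-1}$ be an orthonormal basis of the mean-zero functions that are constant on cells, with $e_1$ a positive multiple of the cell midpoint.
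Put $Y_i=m^{-1/2}\sum_{j\le m}e_i(x_j)$.
As $m\to\infty$, the vector $Y$ converges in law, with all its moments, to a standard normal vector.
Define
\[
\Phi=\Phi_0(Y_1)+e^{-\|Y\|^2}P_m(Y),
\]
where $P_m$ is the polynomial of degree at most $k$ that makes $\Phi-1$ orthogonal to all polynomials in $Y$ of degree at most $k$.
This condition is a linear system for the coefficients of $P_m$.
Its matrix tends to a positive definite Gram matrix, and its right side tends to zero by Step 2.
So $P_m$ exists for large $m$, and the correction term tends to zero uniformly.
Thus $\Phi$ is a symmetric density, bounded away from $0$ and $\infty$.

The vector $Y$ and the vector of cell counts determine each other affinely.
Given the counts, the probability that $k$ specified coordinates fall in specified cells is a constant times a product of falling factorials of the counts, of total degree $k$.
Hence $\E[f\mid Y]$ is a polynomial of degree at most $k$ whenever $f$ is a bounded function of $k$ coordinates.
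It follows that $\E[\Phi f]=\E f$, so the $k$-dimensional margins are uniform.

Finally, $\E(\eta/\tau-Y_1)^2=\E(\sqrt3x_1-e_1(x_1))^2$ tends to zero as $\nu\to\infty$, uniformly in $m$, and $w$ is Lipschitz.
Choose $a$ small, then $\nu$ large, then $m$ large.
This brings $\E[\Phi w(\eta)]$ and $\E w(\eta)$ arbitrarily close to $\E w(\tau Z_N)$ and $\E w(\tau Z)$, respectively.
The lemma follows from \eqref{eq:GH}.\qed

\bigskip
\noindent\emph{Proof of Lemma \ref{lem:good}.}
Constants here may depend on $T_1$ and $T_2$.

\emph{Step 1: a band-limited minorant.}
After rescaling, Theorems 2 and 4 of \citet{clv} give the following.
For every $y>0$ there is an explicit integrable function $L_y(t)\le e^{-yt^2}$, with Fourier transform supported in $[-T_1,T_1]$, such that
\[
\int L_y=\frac{2\pi}{T_1}\sum_{j\in\mathbb Z}\exp\bigl\{-y[(2j+1)\pi/T_1]^2\bigr\}.
\]
Since this is nonnegative, $\int|L_y|\le2\int e^{-yt^2}\dif t$.
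The product formula for $\cosh$ gives
\[
w(t)=\frac14\prod_{j\ge0}\Bigl(1+\frac{t^2}{(2j+1)^2\pi^2}\Bigr)^{-2}=\frac14\int e^{-yt^2}\dif\mu(y),
\]
where $\mu$ is the law of a convergent sum of independent gamma variables.
Thus $v=\frac14\int L_y\dif\mu(y)$ converges in $L^1$.
It satisfies $v\le w$, $\int v=\Theta(T_1)$, and $v(t)=\int_{-T_1}^{T_1}\hat v(\omega)e^{i\omega t}\dif\omega$ with $\hat v$ bounded.

Let $\varphi$ be the density of $\vbeta^\top\vx$.
It is even and log-concave, so $\E(w-v)(\eta)\le\varphi(0)[1-\Theta(T_1)]$.
A log-concave density is at most the reciprocal of its standard deviation \citep[Lemma 5.5]{lv}, so $\varphi(0)\le\sqrt3/\|\vbeta\|_2$.
Suppose that $\varphi(t)\le\theta\varphi(0)$ for some $t>0$ and $\theta\in(0,1)$.
Log-concavity then gives $\varphi(y)\le\varphi(0)\theta^{|y|/t-1}$ for all $y$, and integrating bounds $\varphi(0)$ below in terms of $t$ and $\theta$.
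Hence $\varphi/\varphi(0)\to1$ on bounded intervals as $\|\vbeta\|_2\to\infty$, uniformly in $d$ and in the direction of $\vbeta$.
It follows that $\E w(\eta)/\varphi(0)\to1$, uniformly for $|\beta_0|\le1$.
We can therefore choose $b_0$ so that
\begin{equation}\label{eq:Ev}
\E v(\eta)\ge(\Theta(T_1)-\varepsilon/2)\,\E w(\eta)\qquad\text{whenever }\|\vbeta\|_2\ge b_0 .
\end{equation}

\emph{Step 2: approximation of a wave.}
Choose $\lambda>1$ with $\lambda^2T_1<T_2$, and put $r=\lceil\lambda^4T_1^2B^2/12\rceil$.
Let $h_j=\He_j/\sqrt{j!}$ and
\[
P_u(z)=\sum_{j\le r}c_j(u)h_j(z),\qquad c_j(u)=e^{-u^2/2}(iu)^j/\sqrt{j!}.
\]
We have $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and $c_j'=i(\sqrt j\,c_{j-1}+\sqrt{j+1}\,c_{j+1})$.
These identities give
\[
(\partial_u-iz)P_u=i\sqrt{r+1}\,(c_{r+1}h_r-c_rh_{r+1}),\qquad P_0=1 .
\]
The numbers $|c_j(u)|^2$ are the Poisson probabilities with mean $u^2$.
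For $u^2\le r/\lambda^2$, the Chernoff bound gives $|c_r|,|c_{r+1}|\le e^{-cr}$.
Integrating $\partial_u(e^{-iuz}P_u)$ shows that, for such $u$ and all real $z$,
\[
|e^{iuz}-P_u(z)|\le\varepsilon_r\bigl(|h_r(z)|+|h_{r+1}(z)|\bigr),\qquad\varepsilon_r=(r+1)e^{-cr}.
\]
Put $H=1+h_r^2+h_{r+1}^2$.
Once $\varepsilon_r\le1$, it follows that
\begin{equation}\label{eq:square}
|e^{2iuz}-P_u(z)^2|\le3\varepsilon_rH(z).
\end{equation}

\emph{Step 3: the polynomial.}
Let $s=\lambda B/\sqrt3$ and $z=(t-\beta_0)/s$.
For $|\omega|\le T_1$, the number $u=\omega s/2$ satisfies $u^2\le r/\lambda^2$.
Define
\[
q(t)=\operatorname{Re}\int_{-T_1}^{T_1}\hat v(\omega)e^{i\omega\beta_0}P_{\omega s/2}(z)^2\dif\omega-3\varepsilon_r\|\hat v\|_1H(z).
\]
Its degree is at most $2r+2\le T_2^2B^2/6$ for large $B$.
It depends on the model only through $\beta_0\in[-1,1]$, so its coefficients are bounded as claimed.
By \eqref{eq:square}, $0\le v(t)-q(t)\le6\varepsilon_r\|\hat v\|_1H(z)$.

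At $t=\eta$ we have $z=\vbeta^\top\vx/s$.
The inequality $(\sinh y)/y\le e^{y^2/6}$ gives $\E e^{yz}\le e^{y^2/(2\lambda^2)}$.
Averaging over a standard normal $y$ gives $\E e^{z^2/2}\le(1-\lambda^{-2})^{-1/2}$.
Cram\'er's inequality $|h_j(z)|\le1.09\,e^{z^2/4}$ \citep[22.14.17]{as} now yields $\E H\le C$.
Hence $\E(v-q)(\eta)\le C\varepsilon_r$, which is exponentially small in $B^2$.
Since $\E w(\eta)\ge cB^{-3}$ by Lemma \ref{lem:lc}, the lemma follows from \eqref{eq:Ev}.\qed

\end{document}
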